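# Volume-free mean-risk bounds for data-driven stochastic optimization with confidence regions on parameter boxes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study parametric stochastic optimization problems whose expected costs lie in $[0,1]$ and whose unknown parameter lies in a box $\Theta\subset\mathbb R^p$. Rebennack proposed to restrict the posterior of the uniform prior to a confidence region at level $1-\alpha$. For priors with a Lipschitz density $w$, he bounded the excess mean-risk of the resulting solution by $\alpha$ plus a term proportional to the volume of $\Theta$. We determine the price of removing this volume. Suppose that balls of radius $\epsilon(\beta)$ around an estimator have level $1-\beta$ for every $\beta$. For the ball at level $1-\alpha$, we prove the bound
$$\alpha+10\,\rho(\alpha)\int_\Theta\|\nabla w\|,\qquad \rho(\alpha)=\max_{1\le k\le p}\ \frac1k\Big(\int_0^1\epsilon(\max\{\alpha,\beta\})^k\,d\beta\Big)^{1/k}.$$
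In the worst case over models with these radii, no decision function improves this bound by more than an absolute factor. This holds for all radii, levels, dimensions and sample sizes. Over the same class, the standard Bayesian solution has a nontrivial bound in terms of $\int\|\nabla w\|$ if and only if $\int_0^1\epsilon^p<\infty$.

**Keywords** Data-driven stochastic optimization · Bayesian approach · Confidence region · Minimax lower bound · Sets of finite perimeter

## 1 Introduction

Stochastic programs with an incompletely known distribution have been studied at least since the work of Žáčková [21]. When the distribution belongs to a parametric family and data are available, the Bayesian approach is a natural option [6, 18]. It needs an a-priori distribution, which is seldom known. One therefore looks for a single solution that is nearly optimal for many priors at once.

Rebennack [14] obtained such a solution $B^*$ by restricting the posterior of the uniform prior to a confidence ball at level $1-\alpha$. For every prior whose density $w$ has Lipschitz constant $l_W$, his Theorem 1 bounds the excess of the mean-risk of $B^*$ over the optimal mean-risk by
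$$\alpha+\eta^*(\alpha)\cdot\lambda(\Theta)\cdot l_W. \tag{1}$$
Here $\lambda(\Theta)$ is the volume of the parameter set. The coefficient $\eta^*(\alpha)$ is the expected radius of the ball or, if this is smaller and the estimator is unbiased, the standard deviation of the estimator. The bound holds for finite samples and involves the model only through the accuracy of an estimator. The question of which solutions minimize such a bound is raised in [14, Sect. 7].

Two features of (1) motivate this paper. First, the bound grows with the safe region $\Theta$, even if the added parameters have no prior mass. For product priors, $\lambda(\Theta)l_W$ can also be exponential in the dimension. Second, the standard Bayesian solution uses no confidence region, yet it satisfies the standard deviation version of (1) without the term $\alpha$ [14, Corollary 3]. In that case, the two bounds give no reason to restrict the posterior.

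The two features are connected. The volume can be removed, and once it is removed, the standard Bayesian solution may fail completely while the restricted one remains optimal up to constants. For a parameter box in $\mathbb R^p$ and expected costs in $[0,1]$, our contributions are the following.

- We replace $\lambda(\Theta)l_W$ by the total variation $\int\|\nabla w\|$, and $\eta^*(\alpha)$ by $10\rho(\alpha)$ (Theorem 1). The coefficient $\rho(\alpha)$ is computed from the radii of confidence balls at all levels up to $1-\alpha$. No smoothness or invariance of the model is needed.
- For every choice of radii, level, dimension and sample size, we construct a problem on which no decision function beats this bound by more than an absolute factor (Theorem 2). This determines the worst-case minimax excess mean-risk over priors of bounded total variation, up to absolute constants (Corollary 1).
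- We find the exact condition on the radii under which the standard Bayesian solution has a volume-free bound over all models with those radii (Corollary 2).
- Suppose that only a bound $\sigma^2$ on the mean squared error is known, and that $\int\|\nabla w\|\le\delta$. With $u=\sigma\delta$ small, the optimal worst-case order is $u$ for $p=1$, $u\sqrt{\ln(1/u)}$ for $p=2$, and $u^{2p/(3p-2)}$ for fixed $p\ge3$. For $p\ge2$, the worst case of the standard Bayesian solution equals $1$ for every $u>0$ (Corollary 3).

Section 2 fixes the setting and reviews earlier work. Section 3 introduces $\rho$ and proves the geometric inequality behind the upper bound. The main theorems are in Sect. 4, and the standard Bayesian approach is treated in Sect. 5. Section 6 works out two classes of models, and Sect. 7 concludes.

We write $\|\cdot\|$ for the Euclidean norm, $\lambda$ for the Lebesgue measure and $U$ for the uniform distribution on $\Theta$.

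## 2 Stochastic optimization with an unknown a-priori distribution

**Assumption 1** The set $\Theta\subset\mathbb R^p$ is a product of compact intervals of positive length. The data $\zeta=(\xi_1,\dots,\xi_R)$ are i.i.d. with distribution $P_\theta$, $\theta\in\Theta$. They have a jointly measurable density $f_R(y|\theta)$ with respect to a $\sigma$-finite measure $dy$ on the sample space $\Xi$. □

**Assumption 2** The feasible region $\mathbb X\subset\mathbb R^n$ is non-empty and compact. The expected cost $c(\mathbf x,\theta):=\mathbb E_\theta[Q(\mathbf x,\xi)]$ lies in $[0,1]$, is continuous in $\mathbf x$ and is measurable in $\theta$. □

As in [14], the normalization concerns the expected cost and not the loss $Q$ itself. A problem satisfying both assumptions is called an *instance*. A decision function is a measurable map $d:\Xi\to\mathbb X$. For a prior $W$ with density $w$, its *mean-risk* and *excess mean-risk* are
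$$R_W(d):=\int_\Theta\mathbb E_\theta\big[c(d(\zeta),\theta)\big]\,w(\theta)\,d\theta,\qquad \mathrm{Ex}_W(d):=R_W(d)-\inf_{d'}R_W(d')\in[0,1].$$
All priors in this paper have Lipschitz densities. We use two measures of their roughness,
$$v(w):=\int_\Theta\|\nabla w\|\,d\theta\quad\le\quad\bar v(w):=\lambda(\{w>0\})\,l_W\quad\le\quad\lambda(\Theta)\,l_W. \tag{2}$$

### 2.1 Bayesian approach with confidence region

A *confidence region at level* $1-\alpha$ is a map $y\mapsto H(y)\subset\Theta$ with measurable graph such that $P_\theta(\theta\notin H(\zeta))\le\alpha$ for all $\theta$.

**Definition 1** We denote by $B_H$ any decision function such that, for almost every $y$,
$$B_H(y)\in\operatorname*{argmin}_{\mathbf x\in\mathbb X}\int_{H(y)}c(\mathbf x,\theta)f_R(y|\theta)\,d\theta. \tag{3}$$
The *standard Bayesian solution* is $B:=B_\Theta$. □

For the ball used in [14], problem (3) is that of [14, Definition 6] without its normalizing constant. Note that $\mathrm{Ex}_U(B)=0$.

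### 2.2 Insensitivity to the a-priori distribution

That a slowly varying prior may be replaced by a uniform one is the principle of stable estimation of Edwards et al. [5]. Le Cam and Yang [11, Chap. 8] show that a procedure which is nearly Bayes for one prior is nearly Bayes for another, provided the ratio of their densities can be estimated well. The proof of (1) is of this type, with $w(\theta)$ estimated by $w(T)$ for an estimator $T$. We use the same reduction, but need a different estimate of $w(\theta)$.

The approximation of flat-prior posteriors by proper ones is well understood under group invariance; see Stone [16] and, for translation models, Heath and Sudderth [7]. If the law of $T-\theta$ does not depend on $\theta$, bounds by $v(w)$ follow from $\int|w(\theta+h)-w(\theta)|\,d\theta\le\|h\|\,v(w)$. Without invariance, the errors made at many different parameters can all point to the same place. Stone's example of strong inconsistency [17] rests on a related imbalance, and our lower bound is a quantitative Euclidean construction in that spirit.

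Other results concern different quantities. Simchowitz et al. [15] bound the effect of a wrong prior by its total variation distance from the true prior, which does not decrease with the accuracy of the data. Abraham and Cadre [1] study asymptotic robustness, mainly with respect to the loss. Xu and Raginsky [19] and, recently, Lam and Wang [10] and Yang and Yuan [20] compare with a decision maker who knows the true distribution. We are not aware of an earlier volume-free version of (1) for general models, or of a matching lower bound.

## 3 Estimation methods and their geometry

### 3.1 Confidence profile

**Definition 2** A *profile* is a non-increasing function $\epsilon:(0,1]\to(0,\infty)$. We put $\epsilon(0):=\infty$. An estimator $T:\Xi\to\Theta$ has profile $\epsilon$ if
$$P_\theta\big(\|T-\theta\|>\epsilon(\beta)\big)\le\beta\qquad\forall\,\theta\in\Theta,\ \beta\in(0,1].$$
For fixed $R$, the class $\mathcal I_p(\epsilon)$ consists of the instances of dimension $p$ equipped with such an estimator. For $\alpha\in[0,1]$, we write $B^*_\alpha$ for $B_H$ with $H=\{\theta\in\Theta:\|T-\theta\|\le\epsilon(\alpha)\}$. Thus $B_0^*=B$. □

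**Definition 3** For a random variable $Z\ge0$, let
$$[Z]_p:=\max_{k\in\{1,\dots,p\}}\frac{(\mathbb EZ^k)^{1/k}}{k}.$$
Let $\omega$ be uniform on $(0,1)$. We set $Z_\alpha:=\min\{\epsilon(\omega),\epsilon(\alpha)\}$ and $\rho(\alpha):=[Z_\alpha]_p$. □

The function $\rho$ is non-increasing and satisfies $\epsilon(1)\le\rho(\alpha)\le\epsilon(\alpha)$. By monotone convergence, $\rho(\alpha)\uparrow\rho(0)$ as $\alpha\downarrow0$. The limit is finite exactly if $\int_0^1\epsilon^p<\infty$.

**Lemma 1** *If $T$ has profile $\epsilon$, then for all $\theta$, $\alpha$ and $r\ge0$,*
$$P_\theta\big(\min\{\|T-\theta\|,\epsilon(\alpha)\}>r\big)\le\mathbb P(Z_\alpha>r).$$

*Proof* For $r\ge\epsilon(\alpha)$, the left side vanishes. Otherwise the right side is the length $\beta_0$ of the interval $\{\beta:\epsilon(\beta)>r\}$, and we may assume $\beta_0<1$. Every $\beta>\beta_0$ has $\epsilon(\beta)\le r$, so the left side is at most $\beta$. □

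### 3.2 Parallel sets

We work on a flat torus $\mathbb T=\prod_{i=1}^p\mathbb R/(2a_i\mathbb Z)$, which will arise by reflecting $\Theta$. Let $\operatorname{Per}(A)$ be the perimeter of a Borel set $A\subset\mathbb T$, that is, the total variation of its indicator function. We need the following standard facts [2, Chap. 3].

- **(P1)** The perimeter is unchanged by translations, complements and changes on null sets. Moreover, $\operatorname{Per}(A\cup C)+\operatorname{Per}(A\cap C)\le\operatorname{Per}(A)+\operatorname{Per}(C)$.
- **(P2)** The perimeter is lower semicontinuous under $L^1$ convergence of indicators. A sequence of sets of bounded perimeter has an $L^1$-convergent subsequence.
- **(P3)** $\lambda((A+h)\setminus A)\le\|h\|\operatorname{Per}(A)$.
- **(P4)** For Lipschitz $\varphi$, we have $\int_{\{a<\varphi<b\}}\|\nabla\varphi\|=\int_a^b\operatorname{Per}(\{\varphi>t\})\,dt$. The same holds with $\{\varphi<t\}$ on the right.

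The next lemma is a tube estimate of the type of Heintze and Karcher [8]. Its condition (a) is a weak upper bound on the mean curvature. The proof needs no regularity theory. It combines the argument of Petridis [13] for Plünnecke's inequality, in which translates are added one at a time, with the scaling argument of Kneser [9].

**Lemma 2** *Let $\eta>0$, and let $A\subset\mathbb T$ be a Borel set of finite perimeter such that*

*(a) $\operatorname{Per}(A)\le\operatorname{Per}(A')+\lambda(A\setminus A')/\eta$ for all Borel sets $A'\subset A$, and*

*(b) every ball centered in $A$ meets $A$ in a set of positive measure.*

*Then, for all $r\ge0$,*
$$\lambda\{\theta\notin A:\operatorname{dist}(\theta,A)\le r\}\le\operatorname{Per}(A)\sum_{k=1}^p\Big(\frac e\eta\Big)^{k-1}\frac{r^k}{k!}. \tag{4}$$

*Proof* We may assume $A\neq\emptyset$. For $r>0$, put $A_r:=\{\operatorname{dist}(\cdot,A)<r\}$ and $V(r):=\lambda(A_r\setminus A)$.

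*Step 1: unions of translates.* Let $C$ have finite perimeter. By (P1), and by (a) with $A'=A\cap(C-h)$,
$$\operatorname{Per}\big(C\cup(A+h)\big)\le\operatorname{Per}(C)+\operatorname{Per}(A)-\operatorname{Per}(A')\le\operatorname{Per}(C)+\frac{\lambda((A+h)\setminus C)}{\eta}.$$
By induction, every finite set $S\ni0$ satisfies
$$\operatorname{Per}(A+S)\le\operatorname{Per}(A)+\frac{\lambda((A+S)\setminus A)}\eta\le P_0:=\operatorname{Per}(A)+\frac{\lambda(\mathbb T)}\eta. \tag{5}$$
By (P2), this extends to countable $S$.

Let $S$ be the set of rational vectors of norm less than $r$. Then $A+S\subset A_r$, and we claim that $N:=A_r\setminus(A+S)$ is null. Otherwise $N$ contains a density point $z$ of itself. By (b), there is a density point $z'$ of $A$ at distance less than $r$ from $z$. The continuous function $h\mapsto\lambda(N\cap(A+h))$ is positive at $z-z'$, and hence at some $h\in S$. This contradicts the definition of $N$. Therefore
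$$\operatorname{Per}(A_r)\le\operatorname{Per}(A)+V(r)/\eta. \tag{6}$$

*Step 2: small radii.* Each finite subset of $S$ lies in a grid $j^{-1}\{-n,\dots,n\}^p$ with integers $j,n$ and $n/j\le r$. This grid arises from $\{0\}$ by $2np$ operations $S'\mapsto S'\cup(S'+h)$ with $\|h\|=1/j$. By (P3) and (5), each operation adds at most $P_0/j$ to $\lambda(A+S')$. Hence $V(r)\le2prP_0$. In particular, $\bar A\setminus A$ is null.

*Step 3: exponential growth.* The gradient of $\operatorname{dist}(\cdot,A)$ has norm one almost everywhere outside $\bar A$. Step 2 and (P4) therefore give $V(r)=\int_0^r\operatorname{Per}(A_t)\,dt$. With $V(0):=0$, the function $V$ is Lipschitz and equals the left side of (4). Gronwall's inequality applied to (6) yields
$$\operatorname{Per}(A_r)\le\operatorname{Per}(A)\,e^{r/\eta}. \tag{7}$$

*Step 4: polynomial growth.* We show that
$$V(tb)-V(ta)\le t^p\big(V(b)-V(a)\big)\qquad\text{for }0<a<b,\ t\ge1. \tag{8}$$
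Let $F\subset A$ be finite and lift it to a periodic subset of $\mathbb R^p$. Each Voronoi cell of the lift is convex and contains its center. The homothety with ratio $1/t$ about the center thus maps the points of the cell at distance in $[ta,tb)$ to points of the cell at distance in $[a,b)$. Summing over one cell per point of $F$ gives $\lambda(F_{tb})-\lambda(F_{ta})\le t^p(\lambda(F_b)-\lambda(F_a))$. If $F$ increases to a dense subset of $A$, then $F_r\uparrow A_r$, and (8) follows.

Let $V$ be differentiable at $r$ and let $0<r_0\le r$. Apply (8) with $t=r/r_0$, $a=r_0$ and $b\downarrow r_0$. With (7), this gives
$$V'(r)\le\operatorname{Per}(A)\,(r/r_0)^{p-1}e^{r_0/\eta}.$$
For $p=1$, let $r_0\downarrow0$ and integrate. For $p\ge2$, put $n=p-1$, $x=r/\eta$ and $r_0=\eta\min\{x,n\}$. The factor multiplying $\operatorname{Per}(A)$ is then $e^x$ if $x\le n$, and $(ex/n)^n$ otherwise. In both cases it is at most
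$$\Big(1+\frac{ex}n\Big)^n\le\sum_{j=0}^{n}\frac{(ex)^j}{j!}.$$
Integration over $r$ gives (4). □

### 3.3 A set that tolerates estimation errors

For $G\subset\mathbb T$, let $\Delta_G(\theta)$ be the distance from $\theta$ to $\mathbb T\setminus G$ if $\theta\in G$, and to $G$ otherwise. The distance to the empty set is $\infty$.

We now replace an arbitrary set $E$ by a nearby set $G$ such that few points can be pushed across the boundary of $G$, whatever the direction of the push. The set $G$ is a minimizer in the $L^1$ total variation model of Chan and Esedoḡlu [4]. A link between that model and adversarial perturbations of fixed size appears in [3].

**Proposition 1** *Let $Z\ge0$ satisfy $0<[Z]_p<\infty$. For every $E\subset\mathbb T$ of finite perimeter, there is a Borel set $G$ with*
$$\lambda(E\triangle G)+\int_{\mathbb T}\mathbb P\big(Z\ge\Delta_G(\theta)\big)\,d\theta\le10\,[Z]_p\operatorname{Per}(E). \tag{9}$$

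*Proof* Put $\eta:=10[Z]_p$. By (P2), some $G$ minimizes $\lambda(E\triangle G)+\eta\operatorname{Per}(G)$. Then $\operatorname{Per}(G)\le\operatorname{Per}(G')+\lambda(G\triangle G')/\eta$ for all $G'$. So $G$ and its complement both satisfy (a).

Remove from $G$ all points with a neighborhood in which $G$ is null, and add all points with a neighborhood in which its complement is null. This changes $G$ by a null set, and afterwards both sets satisfy (b).

We apply Fubini's theorem and Lemma 2 to $G$ and to its complement. Since $\mathbb EZ^k\le k^k[Z]_p^k$ and $k^k/k!\le e^{k-1}$,
$$\int_{\mathbb T}\mathbb P(Z\ge\Delta_G)\le2\operatorname{Per}(G)\sum_{k=1}^p\Big(\frac e\eta\Big)^{k-1}\frac{\mathbb EZ^k}{k!}\le\frac{2[Z]_p}{1-e^2/10}\operatorname{Per}(G)\le\eta\operatorname{Per}(G).$$
Comparison with the competitor $E$ gives $\lambda(E\triangle G)+\eta\operatorname{Per}(G)\le\eta\operatorname{Per}(E)$. □

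## 4 Volume-free bounds for stochastic optimization with confidence level

### 4.1 The main property of $B_H$

**Theorem 1** *Let Assumptions 1 and 2 hold. Let $H$ be a confidence region at level $1-\alpha$, let $T:\Xi\to\Theta$ be an estimator, and let $Z\ge0$ satisfy $0<[Z]_p<\infty$ and*
$$P_\theta\big(\theta\in H(\zeta),\ \|T-\theta\|>r\big)\le\mathbb P(Z>r)\qquad\forall\,\theta\in\Theta,\ r\ge0. \tag{10}$$
*Then $\mathrm{Ex}_W(B_H)\le\alpha+10\,[Z]_p\,v(w)$ for every prior $W$ with Lipschitz density $w$. In particular, for every instance in $\mathcal I_p(\epsilon)$ and every $\alpha\in[0,1]$ with $\rho(\alpha)<\infty$,*
$$\mathrm{Ex}_W(B_\alpha^*)\le\alpha+10\,\rho(\alpha)\,v(w). \tag{11}$$

*Proof* Fix a decision function $d$ and put $\Lambda(y,\theta):=c(B_H(y),\theta)-c(d(y),\theta)\in[-1,1]$. The event $\theta\notin H(\zeta)$ contributes at most $\alpha$ to $R_W(B_H)-R_W(d)$. Writing $w=\int_0^\infty\mathbb 1_{\{w>t\}}\,dt$, we obtain
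$$R_W(B_H)-R_W(d)\le\alpha+\int_0^\infty J(t)\,dt, \tag{12}$$
where
$$J(t):=\int_\Xi\int_{H(y)}\Lambda(y,\theta)\,\mathbb 1_{\{w>t\}}(\theta)\,f_R(y|\theta)\,d\theta\,dy.$$
By (3), $\int_{H(y)}\Lambda f_R\,d\theta\le0$ for almost every $y$. Let $\phi:\Xi\to\{0,1\}$ be measurable. Replacing $\mathbb 1_{\{w>t\}}(\theta)$ by $\mathbb 1_{\{w>t\}}(\theta)-\phi(y)$ can then only increase $J(t)$. Hence
$$J(t)\le\int_\Theta P_\theta\big(\theta\in H(\zeta),\ \phi(\zeta)\ne\mathbb 1_{\{w>t\}}(\theta)\big)\,d\theta. \tag{13}$$

It remains to choose $\phi$. Translate $\Theta$ to $\prod_i[0,a_i]$ and represent $\mathbb T$ by $\prod_i[-a_i,a_i]$. For $\nu\in\{-1,1\}^p$, the coordinatewise product $\theta\mapsto\nu\theta$ maps $\Theta$ into $\mathbb T$. These $2^p$ maps preserve measure, do not increase distances, and their images tile $\mathbb T$. The function $\hat w(\nu\theta):=w(\theta)$ is Lipschitz on $\mathbb T$. With $E_t:=\{\hat w>t\}$, (P4) gives
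$$\int_0^\infty\operatorname{Per}(E_t)\,dt=2^p\,v(w). \tag{14}$$

Fix $t$ with $\operatorname{Per}(E_t)<\infty$, let $G$ be the set of Proposition 1 for $E_t$, and take $\phi=\mathbb 1_G(\nu T)$. If $\phi\ne\mathbb 1_{\{w>t\}}(\theta)$, then either $\nu\theta\in E_t\triangle G$, or exactly one of $\nu T$ and $\nu\theta$ lies in $G$. In the second case, $\|T-\theta\|\ge\Delta_G(\nu\theta)$. By taking left limits, (10) also holds with both strict inequalities replaced by weak ones. Thus (13) gives
$$J(t)\le\int_\Theta\Big(\mathbb 1_{E_t\triangle G}(\nu\theta)+\mathbb P\big(Z\ge\Delta_G(\nu\theta)\big)\Big)\,d\theta.$$
Averaging over $\nu$ and using (9), we get $J(t)\le2^{-p}\cdot10[Z]_p\operatorname{Per}(E_t)$. With (12) and (14), this proves the first claim. For (11), Lemma 1 shows that (10) holds with $Z=Z_\alpha$. □

Some comments on Theorem 1 are in order.

(i) We have $\rho(\alpha)\le\epsilon(\alpha)$ and (2). For balls of fixed radius, (11) is therefore never more than ten times the radius version of (1). It can be exponentially smaller; see Sect. 6.1.

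(ii) The theorem covers the integrated confidence region of [14, Sect. 3.2], whose radius is random. That region is the smallest ball centered in, and containing, an intersection of confidence regions. Suppose one of these is the ball of radius $\epsilon(\alpha_1)$ around an estimator $T$ with profile $\epsilon$. Then the integrated region lies within distance $3\epsilon(\alpha_1)$ of $T$. By Lemma 1, (10) holds with $Z=3Z_{\alpha_1}$, and the bound is $\alpha+30\rho(\alpha_1)v(w)$.

(iii) If $\Theta$ is only a compact subset of a box, the same proof applies with $v(w)$ replaced by the total variation on the box of any Lipschitz extension of $w$. If $w$ vanishes on $\partial\Theta$, the extension by zero gives (11) unchanged.

### 4.2 The lower bound

#### 4.2.1 The construction

In the instances below, each parameter outside a small set $K$ occasionally produces the same data as a parameter inside $K$. This is rare enough to respect the profile. Under the uniform prior, however, the outside parameters together are the more likely source of such data.

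**Proposition 2** *Let $p,R\ge1$, let $\epsilon$ be a profile, and let $\alpha\in(0,1]$ and $0<\tau\le\alpha/2$. There are an instance in $\mathcal I_p(\epsilon)$ and a prior $W_1$ with the following properties.*

*(a) $\mathbb X=[0,1]$, the loss is continuous and affine in $\mathbf x$, and $\xi$ takes finitely many values.*

*(b) $\bar v(w_1)\le50/\rho(\alpha)$.*

*(c) Let $W_t:=(1-t)U+tW_1$. For every decision function $d$, there is $q\in[0,1]$ such that*
$$\mathrm{Ex}_U(d)\ge\tau q\qquad\text{and}\qquad\mathrm{Ex}_{W_t}(d)\ge\big(t-(1-t)\tau\big)(1-q)\quad\forall\,t\in[0,1]. \tag{15}$$

*(d) $\mathbb E_\theta\|T-\theta\|^2\le\epsilon(1)^2+\sup_{r>0}r^2\,\mathbb P(Z_\alpha>r)$ for all $\theta$.*

*Proof* *Step 1: the parameter set.* Write $Z=Z_\alpha$. Let $k$ attain the maximum in $[Z]_p$, and put
$$M:=(\mathbb EZ^k)^{1/k}=k\rho(\alpha),\qquad s:=\frac M{25},\qquad D:=\frac{\epsilon(\alpha)}{3\sqrt k}.$$
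Let $\Theta:=[-D,D]^k\times[0,s/\sqrt p]^{p-k}$, and let $\theta'$ denote the first $k$ coordinates of $\theta$. Define
$$K:=\{\theta\in\Theta:\|\theta'\|<s\},\qquad r(\theta):=3\sqrt k\,\|\theta'\|_\infty.$$
For $\theta\in\Theta\setminus K$ and $z\in K$,
$$\|\theta-z\|\le\|\theta'\|+2s\le3\|\theta'\|\le r(\theta). \tag{16}$$

We have $U\{r(\theta)<a\}=(a/\epsilon(\alpha))^k$ for $0\le a\le\epsilon(\alpha)$. Also $Z\le\epsilon(\alpha)$, with equality with probability at least $\alpha$. Hence
$$m:=\int_\Theta\mathbb P\big(Z>r(\theta)\big)\,U(d\theta)=\Big(\frac M{\epsilon(\alpha)}\Big)^k\ge\alpha.$$
The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$, so
$$U(K)\le\Big(\frac{2\pi e}k\Big)^{k/2}\Big(\frac s{2D}\Big)^k=\Big(\frac{3\sqrt{2\pi e}}{50}\Big)^km<\frac m4. \tag{17}$$

*Step 2: the prior.* Let $w_1(\theta):=(s-\|\theta'\|)_+/N$ with normalizing constant $N$. Contracting the coordinates $\theta'$ maps $\Theta$ into itself. Therefore
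$$N=\int_0^s\lambda\{\theta\in\Theta:\|\theta'\|<a\}\,da\ge\lambda(K)\int_0^s(a/s)^k\,da=\frac{s\,\lambda(K)}{k+1}.$$
So $\bar v(w_1)\le\lambda(K)/N\le2k/s=50/\rho(\alpha)$, which is (b).

*Step 3: the distributions.* By (17) and $\tau\le m/2$,
$$\int_{\Theta\setminus K}\mathbb P\big(Z>r(\theta)\big)\,U(d\theta)>\frac{3m}4>U(K)+\tau.$$
Approximate the integrand from below by a simple function and multiply by a factor less than one. This gives a simple function $b:\Theta\setminus K\to[0,1)$ with
$$b(\theta)\le\mathbb P\big(Z>r(\theta)\big),\qquad\int_{\Theta\setminus K}b\,dU=U(K)+\tau. \tag{18}$$

Partition $K$ into non-empty Borel sets $K_1,\dots,K_n$ of diameter at most $\epsilon(1)$, and pick $z_i\in K_i$. The measure $b\,dU$ has no atoms. So $\Theta\setminus K$ has a Borel partition $O_1,\dots,O_n$ with
$$\int_{O_i}b\,dU=U(K_i)+\tau W_1(K_i). \tag{19}$$
Split each $O_i$ into finitely many Borel cells of diameter at most $\epsilon(1)$ on which $b$ is constant. Pick one point in each cell, and let $z(\theta)$ be the point picked in the cell of $\theta$. The distribution $P_\theta$ is defined as follows.

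- If $\theta\in K_i$, then $\xi=z_i$.
- If $\theta\in O_i$, then $\xi=z_i$ with probability $b(\theta)^{1/R}$, and $\xi=z(\theta)$ otherwise.

*Step 4: the estimator.* Let $T$ be the first observation outside $K$ if there is one, and $\xi_1$ otherwise. Then $\|T-\theta\|\le\epsilon(1)$, unless $\theta\notin K$ and all observations lie in $K$. That event has probability $b(\theta)$, and on it $\|T-\theta\|\le r(\theta)$ by (16). With (18), this proves (d).

If $r(\theta)\le\epsilon(\beta)$, the error never exceeds $\epsilon(\beta)$. If $r(\theta)>\epsilon(\beta)$, it does so with probability at most $\mathbb P(Z>\epsilon(\beta))\le\beta$. So $T$ has profile $\epsilon$.

*Step 5: the loss.* Choose a continuous $g:\mathbb R^p\to\mathbb R$ with the finitely many prescribed values $g(z_i)=0$ and $g(z(\theta))=1/(1-b(\theta)^{1/R})$. Then $\mathbb E_\theta[g(\xi)]=\mathbb 1_{\Theta\setminus K}(\theta)$. For $\mathbf x\in[0,1]$, put
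$$Q(\mathbf x,\xi):=\mathbf x\,g(\xi)+(1-\mathbf x)\big(1-g(\xi)\big).$$
The expected cost is $1-\mathbf x$ on $K$ and $\mathbf x$ outside $K$. Assumption 2 and (a) hold.

*Step 6: the mean-risk.* Given $d$, put $x_i:=d(z_i,\dots,z_i)$ and $q:=\sum_iW_1(K_i)x_i$. By (19), the sample $(z_i,\dots,z_i)$ contributes
$$x_i\,(1-t)\big(U(K_i)+\tau W_1(K_i)\big)+(1-x_i)\big((1-t)U(K_i)+tW_1(K_i)\big)$$
to $R_{W_t}(d)$. The sum over $i$ equals $-\big(t-(1-t)\tau\big)q$ plus a term that does not depend on $d$. Compare $d$ with the two decision functions obtained by setting all $x_i$ to $0$ and to $1$. The first comparison, at $t=0$, gives the first inequality of (15). The second gives the other one. □

#### 4.2.2 Optimality of the bound

**Theorem 2** *Let $p,R\ge1$, let $\epsilon$ be a profile and let $\alpha\in(0,1]$. There are an instance in $\mathcal I_p(\epsilon)$ and two priors with Lipschitz densities such that every decision function $d$ satisfies, for at least one of them,*
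$$\mathrm{Ex}_W(d)\ \ge\ \frac\alpha4+\frac{\rho(\alpha)}{200}\,\bar v(w)\ \ge\ \frac\alpha4+\frac{\rho(\alpha)}{200}\,v(w). \tag{20}$$

*Proof* Apply Proposition 2 with $\tau=\alpha/2$, and take the priors $U$ and $W_1$. If $q\ge1/2$, then $\mathrm{Ex}_U(d)\ge\alpha/4$, and $\bar v$ vanishes for $U$. If $q<1/2$, then
$$\mathrm{Ex}_{W_1}(d)>\frac12\ge\frac\alpha4+\frac14\ge\frac\alpha4+\frac{\rho(\alpha)}{200}\,\bar v(w_1).\qquad\square$$

The decision function may depend on the instance and on both priors. Randomization does not help, because the loss is affine in $\mathbf x$. Since (20) holds with $\bar v$, the coefficient $\rho(\alpha)$ is needed even if one only replaces $\lambda(\Theta)$ in (1) by the volume of $\{w>0\}$.

The next result covers guarantees that are nonlinear in $v(w)$. For a class $\mathcal I$ of instances and $\delta>0$, define
$$\mathcal E(\mathcal I,\delta):=\sup_{\mathcal I}\ \inf_d\ \sup_{v(w)\le\delta}\mathrm{Ex}_W(d),\qquad\Phi(\delta):=\inf_{0<\alpha\le1}\big(\alpha+\rho(\alpha)\,\delta\big).$$

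**Corollary 1** *For all $p$, $R$, $\epsilon$ and $\delta$,*
$$\frac{\min\{1,\Phi(\delta)\}}{400}\le\mathcal E\big(\mathcal I_p(\epsilon),\delta\big)\le10\min\{1,\Phi(\delta)\}.$$
*The upper bound remains true if the infimum over $d$ is restricted to the solutions $B_\alpha^*$.*

*Proof* The upper bound follows from (11). For the lower bound, put $\alpha:=\min\{1,\Phi(\delta)\}/2>0$. Then $\rho(\alpha)\delta\ge\Phi(\delta)-\alpha\ge\alpha$. Apply Proposition 2 with $t=\alpha/50$ and $\tau=t/2$. We have $v(w_t)=t\,v(w_1)\le\alpha/\rho(\alpha)\le\delta$ and $t-(1-t)\tau\ge\tau$. By (15), one of $\mathrm{Ex}_U(d)$ and $\mathrm{Ex}_{W_t}(d)$ is at least $\tau/2=\alpha/200$. □

Since $\rho$ is non-increasing, every $\alpha\in(0,1]$ satisfies
$$\min\{\alpha,\rho(\alpha)\delta\}\le\Phi(\delta)\le\alpha+\rho(\alpha)\delta. \tag{21}$$
Any level for which $\alpha$ and $\rho(\alpha)\delta$ are comparable is thus optimal up to constants.

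## 5 Bounding the standard Bayesian approach

Let $\mathcal E_B(\mathcal I,\delta):=\sup_{\mathcal I}\sup_{v(w)\le\delta}\mathrm{Ex}_W(B)$. The following holds however ties in (3) are broken.

**Corollary 2** *For all $p$, $R$, $\epsilon$ and $\delta$,*
$$\min\Big\{1,\frac{\rho(0)\,\delta}{50}\Big\}\le\mathcal E_B\big(\mathcal I_p(\epsilon),\delta\big)\le\min\{1,10\,\rho(0)\,\delta\}.$$
*If $\int_0^1\epsilon^p=\infty$, then for every $\delta>0$ there are an instance in $\mathcal I_p(\epsilon)$ and a prior with $\bar v(w)\le\delta$ and $\mathrm{Ex}_W(B)=1$.*

*Proof* The upper bound is (11) with $\alpha=0$ if $\rho(0)<\infty$, and is trivial otherwise. For the lower bound, apply Proposition 2 with $\tau=\alpha/2$ and $t=\min\{1,\rho(\alpha)\delta/50\}$, so that $v(w_t)\le\delta$. Since $\mathrm{Ex}_U(B)=0$, (15) forces $q=0$. Hence $\mathrm{Ex}_{W_t}(B)\ge t-(1-t)\alpha/2$, and we let $\alpha\downarrow0$. If $\rho(0)=\infty$, choose $\alpha$ with $\rho(\alpha)\ge50/\delta$. Then $t=1$, and $W_1$ is the required prior. □

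In contrast, $\Phi(\delta)\to0$ as $\delta\to0$ for every profile. So there are instances and priors for which $B$ has the largest possible excess mean-risk, while a suitable $B_\alpha^*$ is nearly optimal.

## 6 Two classes of models

### 6.1 Bounded demands for many products

Let the demand vector $\xi\in[0,\kappa]^p$ have mean $\theta\in\Theta=[40,55]^p$. The dependence among the products and the dependence of $P_\theta$ on $\theta$ are arbitrary, subject to Assumptions 1 and 2. Let $T$ be the projection of the sample mean onto $\Theta$.

The sample mean has expected error at most $\frac\kappa2\sqrt{p/R}$. Changing one observation changes its error by at most $\kappa\sqrt p/R$. By McDiarmid's inequality [12], the error exceeds its expectation by more than $t$ with probability at most $\exp(-2Rt^2/(\kappa^2p))$. So $T$ has the profile
$$\epsilon(\beta)=\kappa\sqrt{\frac pR}\,\Big(\frac12+\sqrt{\frac{\ln(1/\beta)}2}\Big).$$
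Since $\int_0^1\ln(1/\beta)^{k/2}\,d\beta\le\sqrt{k!}\le k^k$, we get $\rho(0)\le1.21\,\kappa\sqrt{p/R}$.

Take as prior the product of $p$ symmetric triangular distributions on $[40,55]$, the case $p=1$ being one of the priors in [14, Sect. 6.1]. Then $v(w)\le4p/15$, and (11) gives, for all $\alpha\in[0,1]$,
$$\mathrm{Ex}_W(B_\alpha^*)\le\alpha+3.3\,\kappa\,\frac{p^{3/2}}{\sqrt R}.$$
For the same prior, the factor in (1) is $\lambda(\Theta)l_W=2^{p+1}\sqrt p/15$. The sample size that certifies a given accuracy drops from exponential to cubic in $p$.

### 6.2 Estimators with bounded mean squared error

Let $\mathcal I_p^\sigma$ be the class of instances with an estimator satisfying $\sup_\theta\mathbb E_\theta\|T-\theta\|^2\le\sigma^2$. This is the property behind the standard deviation bounds of [14], where unbiasedness serves to identify the mean squared error with the variance. We do not require unbiasedness.

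**Corollary 3** *Let $u:=\sigma\delta\le1/2$. For every $R$, with constants depending only on $p$,*
$$\mathcal E(\mathcal I_p^\sigma,\delta)\asymp\begin{cases}u,&p=1,\\ u\sqrt{\ln(1/u)},&p=2,\\ u^{2p/(3p-2)},&p\ge3.\end{cases}$$
*With absolute constants, $\sup_p\mathcal E(\mathcal I_p^\sigma,\delta)\asymp\big(u/\ln(1/u)\big)^{2/3}$. Each order is attained by $B^*_\alpha$ with radius $\sigma/\sqrt\alpha$, where $\alpha$ is the stated order. For $p\ge2$, however, $\mathcal E_B(\mathcal I_p^\sigma,\delta)=1$.*

*Proof* By Chebyshev's inequality, $\mathcal I_p^\sigma\subset\mathcal I_p(\epsilon)$ for $\epsilon(\beta)=\sigma/\sqrt\beta$. Conversely, the instances of Proposition 2 for the profile $\epsilon/\sqrt2$ lie in $\mathcal I_p^\sigma$, because both terms in (d) are at most $\sigma^2/2$. The proofs of Corollaries 1 and 2 therefore apply to $\mathcal I^\sigma_p$, with the loss of a factor $\sqrt2$. As $\int_0^1\beta^{-p/2}\,d\beta=\infty$ for $p\ge2$, the claim on $B$ follows.

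It remains to evaluate $\Phi$. Direct integration gives
$$\mathbb EZ_\alpha=\sigma(2-\sqrt\alpha),\qquad\mathbb EZ_\alpha^2=\sigma^2\ln\frac e\alpha,\qquad 1\le\frac{\mathbb EZ_\alpha^k}{\sigma^k\alpha^{1-k/2}}\le3\quad(k\ge3).$$
So $\rho(\alpha)/\sigma$ has order $1$, $\sqrt{\ln(e/\alpha)}$ and $\alpha^{1/p-1/2}$ in the three cases. Moreover, $\sup_{k\ge3}\alpha^{1/k}/k\asymp1/\ln(e/\alpha)$, so that $\sup_p\rho(\alpha)/\sigma\asymp\alpha^{-1/2}/\ln(e/\alpha)$. In all four cases, taking $\alpha$ equal to the claimed order makes $\rho(\alpha)\delta$, or its supremum over $p$, comparable to $\alpha$. Now apply (21). □

## 7 Conclusions

On a parameter box, the factor $\lambda(\Theta)l_W$ in Rebennack's bound can be replaced by the total variation of the prior density. The right coefficient is then $\rho(\alpha)$, which involves the first $p$ moments of the truncated confidence radius. Among guarantees that use only a confidence profile and this total variation, the resulting bound is optimal up to absolute constants. The confidence region solution attains it, while the standard Bayesian solution can fail already for two parameters and a bounded mean squared error.

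Our lower bounds are worst-case statements. The instances depend on the level and the sample size, and their distributions are piecewise constant in $\theta$. They do not exclude better bounds for a particular smooth family. We also do not know the best absolute constants, or whether (11) holds with a dimension-free constant on every convex parameter set.

## References

1. Abraham, C., Cadre, B.: Asymptotic global robustness in Bayesian decision theory. Ann. Stat. **32**(4), 1341–1366 (2004)
2. Ambrosio, L., Fusco, N., Pallara, D.: Functions of Bounded Variation and Free Discontinuity Problems. Oxford University Press (2000)
3. Bungert, L., García Trillos, N., Murray, R.: The geometry of adversarial training in binary classification. Inf. Inference **12**(2), 921–968 (2023)
4. Chan, T.F., Esedoḡlu, S.: Aspects of total variation regularized $L^1$ function approximation. SIAM J. Appl. Math. **65**(5), 1817–1837 (2005)
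5. Edwards, W., Lindman, H., Savage, L.J.: Bayesian statistical inference for psychological research. Psychol. Rev. **70**(3), 193–242 (1963)
6. Gupta, V.: Near-optimal Bayesian ambiguity sets for distributionally robust optimization. Manage. Sci. **65**(9), 4242–4260 (2019)
7. Heath, D., Sudderth, W.: Coherent inference from improper priors and from finitely additive priors. Ann. Stat. **17**(2), 907–919 (1989)
8. Heintze, E., Karcher, H.: A general comparison theorem with applications to volume estimates for submanifolds. Ann. Sci. Éc. Norm. Supér. **11**(4), 451–470 (1978)
9. Kneser, M.: Über den Rand von Parallelkörpern. Math. Nachr. **5**, 241–251 (1951)
10. Lam, H., Wang, T.: Achieving first-order statistical improvements in data-driven optimization: from no-free-lunch to amplified decision perturbation. arXiv:2608.04312 (2026)
11. Le Cam, L., Yang, G.L.: Asymptotics in Statistics, 2nd edn. Springer (2000)
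12. McDiarmid, C.: On the method of bounded differences. In: Surveys in Combinatorics, pp. 148–188. Cambridge University Press (1989)
13. Petridis, G.: New proofs of Plünnecke-type estimates for product sets in groups. Combinatorica **32**(6), 721–733 (2012)
14. Rebennack, S.: Data-driven stochastic optimization for distributional ambiguity with integrated confidence region. J. Global Optim. (2022). https://doi.org/10.1007/s10898-022-01146-y
15. Simchowitz, M., Tosh, C., Krishnamurthy, A., Hsu, D., Lykouris, T., Dudík, M., Schapire, R.E.: Bayesian decision-making under misspecified priors with applications to meta-learning. arXiv:2107.01509 (2021)
16. Stone, M.: Necessary and sufficient condition for convergence in probability to invariant posterior distributions. Ann. Math. Stat. **41**(4), 1349–1353 (1970)
17. Stone, M.: Strong inconsistency from uniform priors. J. Am. Stat. Assoc. **71**, 114–116 (1976)
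18. Wu, D., Zhu, H., Zhou, E.: A Bayesian risk approach to data-driven stochastic optimization: formulations and asymptotics. SIAM J. Optim. **28**(2), 1588–1612 (2018)
19. Xu, A., Raginsky, M.: Minimum excess risk in Bayesian learning. arXiv:2012.14868 (2020)
20. Yang, H., Yuan, M.: Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007 (2026)
21. Žáčková, J.: On minimax solutions of stochastic linear programming problems. Časopis pro pěstování matematiky **91**, 423–430 (1966)
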